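# Exact Recovery by Tensor Low-Rank Representation Without a Dual Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhou, Lu, Feng, Lin and Yan state that tensor low-rank representation (TLRR) exactly recovers a tensor of nearly linear tubal rank when a constant fraction of its entries is corrupted. We show that this theorem is false as printed, even for the identity dictionary. We then prove its entire conclusion under two additional conditions, neither of which can be dropped. The rank bound, corruption level, regularization parameter and success probability keep their original form. The proof uses no dual certificate, matrix concentration inequality or randomization of the error signs. It rests on one elementary bound for the $\ell_1$ mass of a tensor on a random set. As a special case, it gives the robust PCA theorem with one logarithm fewer, and with corruptions that may be chosen after their support is revealed.

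**Index Terms**—Tensor low-rank representation, exact recovery, robust PCA, contraction principle

## 1 Introduction

We consider the exact separation of a low-rank 3-way tensor from sparse corruption. The observation is

$$\mathcal X=\mathcal L_0+\mathcal E_0\in\mathbb R^{n_1\times n_2\times n_3},\tag{1}$$

where $\mathcal L_0$ has low tubal rank and $\mathcal E_0$ is supported on a random set $\Omega$. Given a dictionary $\mathcal A\in\mathbb R^{n_1\times n_4\times n_3}$, the TLRR method of Zhou et al. [1] solves

$$\min_{\mathcal Z,\mathcal E}\ \|\mathcal Z\|_*+\lambda\|\mathcal E\|_1,\quad\text{s.t. }\ \mathcal X=\mathcal A*\mathcal Z+\mathcal E.\tag{2}$$

Their main guarantee [1, Theorem 3] asserts that, under an incoherence condition, $(\mathcal A^\dagger*\mathcal L_0,\mathcal E_0)$ is the unique minimizer with high probability.

That statement cannot be proved as printed, because it has counterexamples. Its hypotheses ignore the scale of $\mathcal A$, and they allow clean data that (2) prefers to treat as noise. We therefore correct the statement and give a short proof of the corrected theorem.

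The usual way to prove such a theorem is to construct a dual certificate. We compare objective values directly. If the estimate of $\mathcal L_0$ moves by $\mathcal M$, the corruption affects this comparison only through the $\ell_1$ mass of $\mathcal M$ on $\Omega$. We bound that mass for all $\mathcal M$ at once.

Our contributions are the following.

1. We refute the printed statement for every positive multiple of the identity dictionary (Proposition 1).
2. We prove its conclusion under two added conditions (Theorem 1). The first is necessary in every instance, apart from an arbitrarily small fixed margin (Proposition 2). The second holds whenever the dictionary has bounded spectral norm.
3. We reduce the probabilistic work to a short comparison lemma and scalar tail bounds (Section 5). The resulting guarantee holds simultaneously for all corruptions supported on $\Omega$.

## 2 Related Work

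Candès et al. [2] proved exact recovery for robust PCA, which is (2) with $n_3=1$ and the identity dictionary. They first reduce to random error signs. They then build a dual certificate in two parts, one by Gross's golfing scheme [3] and one by least squares. Later analyses for matrices [4], [5] and tensors [6] also use certificates, as do the recent proofs of the optimal logarithm for matrix completion [7], [8].

Liu and Li [9] studied the matrix version of (2) for incoherent dictionaries with normalized columns. The proof in [1] uses a least-squares certificate and norm estimates for random tensors. This description comes from the main text of [1], as its supplement was not available to us. Chen [10] showed, assuming that planted clique is hard, that efficient matrix decomposition needs joint incoherence. Our counterexample uses the block-diagonal matrix discussed there and is unconditional.

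Our proof draws on a different line of work. Comparing $\ell_1$ mass on and off the error support is classical in $\ell_1$ decoding [11]. The closest use for robust PCA that we know is by Gong et al. [12], who study a nonconvex model. They bound this mass on the tangent space by chaining, for ranks up to about $\sqrt n/\log n$ and corruption rates up to about $1/\log n$.

For a fixed subspace, sampling of the $\ell_1$ norm was analyzed by Talagrand [13] and, by elementary means, by Cohen and Peng [14]. From them we take the idea of removing absolute values by contraction and then moving a projection onto the random signs. Combining contraction with nuclear–spectral duality is familiar from learning theory [15]. Our Lemma 2 is a tail form, for the absolute value, of the contraction principle [16, Theorem 4.12], with the usual one-coordinate-at-a-time proof. What we add is a single inequality valid both on and off the tangent space, and the observation that it replaces the certificate.

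## 3 Notations and Preliminaries

### 3.1 Notations

Table 1 lists the symbols. We assume $n\ge2$, since otherwise the claimed probability $1-n^{-10}$ is zero. We also assume $\mathcal L_0\ne0$, so that its incoherence parameters are defined.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $n$, $n_{(2)}$, $N$ | $\max(n_1,n_2)$, $\min(n_1,n_2)$, $n_1n_2n_3$ |
| $\ell$, $\lambda$ | $\log(nn_3)$, $1/\sqrt{nn_3}$ |
| $\mathcal I$, $\mathcal B^*$, $\mathcal B^\dagger$ | identity tensor, tensor transpose, pseudo-inverse |
| $\bar B^{(k)}$ | Fourier slice $\sum_{l}e^{-2\pi\sqrt{-1}(k-1)(l-1)/n_3}\,\mathcal B(:,:,l)$ |
| $\mathcal B_\Omega$ | $\mathcal B$ with the entries outside $\Omega$ set to zero |
| $e_{ijk}$ | coordinate basis of $\mathbb R^{n_1\times n_2\times n_3}$ |
| $e_i$ | tensor with one lateral slice, equal to 1 at $(i,1,1)$ and 0 elsewhere |

The inner product and the norms $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ are entrywise.

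### 3.2 Preliminaries

We use the t-product algebra of [17], with the norms of [6]. Let $B=\operatorname{bcirc}(\mathcal B)$ be the block circulant matrix whose first block column consists of the frontal slices of $\mathcal B$. Under this map, the t-product, transpose, identity and pseudo-inverse become their matrix counterparts. Moreover,

$$\|\mathcal B\|=\|B\|,\qquad\|\mathcal B\|_*=\frac{\|B\|_*}{n_3},\qquad\langle\mathcal B,\mathcal C\rangle=\frac{\langle B,C\rangle}{n_3}.$$

The matrix $B$ is unitarily equivalent to the block-diagonal matrix of Fourier slices, so $\|\mathcal B\|=\max_k\|\bar B^{(k)}\|$. The tubal rank is the largest rank of a Fourier slice. The usual matrix inequalities give

$$\langle\mathcal B,\mathcal C\rangle\le\|\mathcal B\|\|\mathcal C\|_*,\qquad\|\mathcal B*\mathcal C*\mathcal D\|_*\le\|\mathcal B\|\|\mathcal C\|_*\|\mathcal D\|,\qquad\|\mathcal B*\mathcal C\|_F^2\le n_3\|\mathcal B\|_F^2\|\mathcal C\|_F^2.\tag{3}$$

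**Definition 1 (Polar factor).** If $\operatorname{bcirc}(\mathcal Z)=U\Sigma V^T$ is a compact SVD, the *polar factor* of $\mathcal Z$ is the tensor $\mathcal J$ with $\operatorname{bcirc}(\mathcal J)=UV^T$. Relative to $\mathcal Z$, we write

$$\mathcal H^\perp=(\mathcal I-\mathcal J*\mathcal J^*)*\mathcal H*(\mathcal I-\mathcal J^**\mathcal J).$$

The tensor $\mathcal J$ exists because it equals $\mathcal Z*p(\mathcal Z^**\mathcal Z)$ for a suitable real polynomial $p$. It has the same column and row spaces as $\mathcal Z$. The following inequality is standard.

**Lemma 1.** *For all $\mathcal H$, we have $\|\mathcal Z+\mathcal H\|_*\ge\|\mathcal Z\|_*+\langle\mathcal J,\mathcal H\rangle+\|\mathcal H^\perp\|_*$.*

*Proof.* Let $\mathcal W$ be the polar factor of $\mathcal H^\perp$. Its column and row spaces are orthogonal to those of $\mathcal J$, so $\|\mathcal J+\mathcal W\|\le1$. The right-hand side equals $\langle\mathcal J+\mathcal W,\mathcal Z+\mathcal H\rangle$, and (3) applies. ∎

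## 4 Exact Recovery by TLRR

We first recall the hypotheses of [1] and show that they are insufficient. We then state the corrected guarantee and compare it with that of robust PCA. The proofs follow in Sections 5 and 6.

### 4.1 Conditions for Exact Recovery

Let $\mathcal U_0*\mathcal S_0*\mathcal V_0^*$ and $\mathcal U_{\mathcal A}*\mathcal S_{\mathcal A}*\mathcal V_{\mathcal A}^*$ be the skinny t-SVDs of $\mathcal L_0$ and $\mathcal A$. Thus $\mathcal U_0$ and $\mathcal V_0$ have $r$ lateral slices, where $r$ is the tubal rank of $\mathcal L_0$, and $\mathcal U_0^**\mathcal U_0=\mathcal V_0^**\mathcal V_0=\mathcal I$. Define the projectors

$$\mathcal P=\mathcal U_0*\mathcal U_0^*,\qquad\mathcal Q=\mathcal V_0*\mathcal V_0^*,\qquad\mathcal R=\mathcal U_{\mathcal A}*\mathcal U_{\mathcal A}^*.$$

The incoherence parameters of [1] are

$$\mu_1=\frac{n_2n_3}{r}\max_j\|\mathcal V_0^**e_j\|_F^2,\qquad\mu_2=\frac{n_1n_3}{r}\max_i\|\mathcal U_0^**e_i\|_F^2,$$

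$$\mu_1^{\mathcal A}=\mu_1\max_i\|\mathcal U_{\mathcal A}^**e_i\|_F^2,\qquad\mu^{\mathcal A}=\max(\mu_2,\mu_1^{\mathcal A}).$$

Theorem 3 of [1] has three hypotheses, in which $\rho_r,\rho_s>0$ are constants.

- **(H1)** $\mathcal R*\mathcal U_0=\mathcal U_0$, and the Fourier slices of $\mathcal A$ have equal ranks.
- **(H2)** $r\le\rho_r\,n_{(2)}/(\mu^{\mathcal A}\ell)$.
- **(H3)** $\Omega$ is uniform among the index sets of size $m$, where $m\le\rho_sN$.

Put $\mathcal Z_\star=\mathcal A^\dagger*\mathcal L_0$. The equal ranks in (H1) give $\mathcal R=\mathcal A*\mathcal A^\dagger$, so $\mathcal A*\mathcal Z_\star=\mathcal L_0$ and $(\mathcal Z_\star,\mathcal E_0)$ is feasible. The claim in [1] is that this pair is the unique minimizer with probability at least $1-n^{-10}$.

**Proposition 1.** *Fix any $\rho_r,\rho_s\in(0,1)$ and any $n_3$. There are $\mathcal L_0$ of arbitrarily large size and $m\le\rho_sN$ with the following property. For every $t>0$, the dictionary $\mathcal A=t\mathcal I$ satisfies (H1) and (H2), yet $(\mathcal Z_\star,\mathcal E_0)$ fails to minimize (2) whenever $\mathcal E_0$ has exactly $m$ nonzero entries, each equal to $\pm1$.*

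Scaling $\mathcal A$ is equivalent to scaling $\lambda$. Hence the claim cannot be rescued by normalizing the dictionary, retuning $\lambda$ or assuming random signs.

From now on, $\mathcal J$ and $\mathcal H^\perp$ are taken relative to $\mathcal Z_\star$. Set

$$D(\mathcal H)=\|\mathcal H^\perp\|_*+\lambda\|\mathcal A*\mathcal H\|_1.$$

We add two deterministic conditions. Neither involves $\Omega$ or $\mathcal E_0$.

- **(C1)** $|\langle\mathcal J,\mathcal H\rangle|\le(1-\eta)D(\mathcal H)$ for all $\mathcal H$.
- **(C2)** $\|(\mathcal I-\mathcal P)*\mathcal A\|\le\kappa$.

Condition (C2) holds whenever $\|\mathcal A\|\le\kappa$. Condition (C1) follows from an entrywise bound of joint-incoherence type, and it is nearly necessary.

**Proposition 2.** *Assume (H1).*

*(a) If $\|(\mathcal A^\dagger)^**\mathcal J\|_\infty\le(1-\eta)\lambda$, then (C1) holds.*

*(b) If $(\mathcal Z_\star,\mathcal E_0)$ minimizes (2) for even one $\mathcal E_0$, then (C1) holds with $\eta=0$.*

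### 4.2 Recovery Guarantee

**Theorem 1.** *For every $\eta\in(0,1)$ and $\kappa\ge1$ there are $\rho_r,\rho_s>0$, depending only on $\eta$ and $\kappa$, such that (H1)–(H3), (C1) and (C2) imply the following. With probability at least $1-(nn_3)^{-10}$, for every $\mathcal E_0$ supported on $\Omega$, the pair $(\mathcal A^\dagger*\mathcal L_0,\mathcal E_0)$ is the unique minimizer of (2) with $\lambda=1/\sqrt{nn_3}$.*

This contains the whole conclusion of [1, Theorem 3], including the single logarithm in the rank bound. In addition, the signs and magnitudes of the errors may depend on $\Omega$.

Neither added condition can be deleted, because the examples in Proposition 1 can be made to satisfy either one (Section 6.1). For dictionaries of bounded norm, Proposition 2(b) shows that we ask only the margin $\eta$ beyond what any correct version must assume. We do not claim that (C2) is necessary in each individual instance. Our constants are explicit but very small, and we have not optimized them.

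### 4.3 Comparison With Robust PCA

Take $n_3=1$ and $\mathcal A=\mathcal I$, so that $\mathcal J=U_0V_0^T$ and (C2) holds with $\kappa=1$. Let $\mu_3=n_1n_2\|U_0V_0^T\|_\infty^2/r$. Theorem 1 and Proposition 2(a), with $\eta=1/2$, give the following.

**Corollary 1.** *There are absolute constants $\rho_r,\rho_s>0$ such that, under (H3) and*

$$\max(\mu_1,\mu_2)\,r\le\frac{\rho_r\,n_{(2)}}{\log n},\qquad\mu_3\,r\le\frac{n_{(2)}}4,$$

*robust PCA with $\lambda=1/\sqrt n$ is exact for all corruptions supported on $\Omega$, with probability at least $1-n^{-10}$.*

Theorem 1.1 of [2] requires $\max(\mu_1,\mu_2,\mu_3)\,r\lesssim n_{(2)}/\log^2n$ and fixes the signs before $\Omega$ is drawn. Section 5 therefore also proves that theorem, without its elimination, derandomization, golfing and least-squares steps.

## 5 Proof of the Recovery Guarantee

Apart from linear algebra, we use two textbook facts [18].

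- A binomial variable with mean $a$ is less than $a/2$ with probability at most $e^{-a/8}$.
- The unit sphere of $\mathbb R^d$ has a $1/4$-net with at most $9^d$ points.

### 5.1 Removing Absolute Values

**Lemma 2.** *Let $\xi_1,\dots,\xi_N$ be independent symmetric random variables taking finitely many values. For any function $h:\mathbb R^N\to\mathbb R$,*

$$\mathbb P\Big(\exists x:\ \sum_i\xi_i|x_i|>h(x)\Big)\le\mathbb P\Big(\exists x:\ \sum_i\xi_ix_i>h(x)\Big).$$

*Proof.* We replace $|x_i|$ by $x_i$ for one index at a time. Condition on the other variables and on $t=|\xi_i|$, so that $\xi_i=\sigma t$ for a uniform sign $\sigma$. After moving the other terms to the right, we must compare

$$\exists x:\ \sigma t|x_i|>g(x)\qquad\text{with}\qquad\exists x:\ \sigma tx_i>g(x),$$

where $g$ is a fixed function. If the first statement holds for $\sigma=-1$, the same $x$ satisfies the second for both signs. If it holds for $\sigma=+1$, the same $x$ satisfies the second for at least one sign. So the second statement holds for at least as many signs as the first. ∎

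### 5.2 Mass on a Random Support

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $\Pi$ be an orthogonal projection on $\mathbb R^{n_1\times n_2\times n_3}$, and let $\Omega$ be a uniform index set of size $m$. Suppose that*

$$\max_{i,j,k}\|\Pi e_{ijk}\|_F^2\le c/\ell,\qquad\ell\le cn,\qquad m\le cN.$$

*Then, with probability at least $1-e^{-10\ell}$, every tensor $\mathcal M$ satisfies*

$$\|\mathcal M_\Omega\|_1\le2\varepsilon\,\varphi(\mathcal M),\qquad\text{where }\ \varphi(\mathcal M)=\|\mathcal M\|_1+\lambda^{-1}\|\mathcal M-\Pi\mathcal M\|_*.\tag{4}$$

*Proof.* Set $s=80/\varepsilon^2$, $q=\lceil2e^s\rceil$ and $c=1/(128q^2)$. Assign the $N$ indices independently and uniformly to classes $\Omega_1,\dots,\Omega_q$. We show that $\Omega_1$ never carries much more mass than any other class.

*Step 1: two tail bounds.* Fix $b\in\{2,\dots,q\}$. Let $\xi$ be the tensor equal to $1$ on $\Omega_1$, to $-1$ on $\Omega_b$, and to $0$ elsewhere. Its entries are independent and symmetric. Since $2/q\le e^{-s}\le p!/s^p$ and $(2p)!\ge2^p(p!)^2$ for every integer $p\ge1$,

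$$\mathbb E\,e^{t\xi_{ijk}}=1+\frac2q\sum_{p\ge1}\frac{t^{2p}}{(2p)!}\le e^{t^2/(2s)}.$$

Independence and Markov's inequality then give, for every fixed tensor $\mathcal C$ and $t>0$,

$$\mathbb P(\langle\xi,\mathcal C\rangle>t)\le\exp\big(-st^2/(2\|\mathcal C\|_F^2)\big).\tag{5}$$

Taking $\mathcal C=\pm\Pi e_{ijk}$ and $t=\varepsilon$ yields

$$\mathbb P(\|\Pi\xi\|_\infty>\varepsilon)\le2Ne^{-40\ell/c}.\tag{6}$$

Next, take $1/4$-nets of the unit spheres of $\mathbb C^{n_1}$ and $\mathbb C^{n_2}$, giving at most $9^{4n}\le e^{9n}$ pairs $(u,v)$. Approximating top singular vectors by net points shows that

$$\|\xi\|\le2\max_{k,u,v}\operatorname{Re}\big(u^*\bar\xi^{(k)}v\big).$$

Each term in the maximum has the form $\langle\xi,\mathcal C\rangle$ with $\|\mathcal C\|_F^2\le n_3$. By (5) with $t=\varepsilon/(2\lambda)$,

$$\mathbb P(\|\xi\|>\varepsilon/\lambda)\le n_3e^{9n}e^{-10n}\le Ne^{-\ell/c}.\tag{7}$$

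*Step 2: comparing the classes.* Outside the events in (6) and (7), every $\mathcal M$ satisfies

$$\langle\xi,\mathcal M\rangle=\langle\Pi\xi,\mathcal M\rangle+\langle\xi,\mathcal M-\Pi\mathcal M\rangle\le\varepsilon\varphi(\mathcal M).$$

Apply Lemma 2 with $h=\varepsilon\varphi$. Except with probability $3Ne^{-\ell/c}$,

$$\|\mathcal M_{\Omega_1}\|_1-\|\mathcal M_{\Omega_b}\|_1\le\varepsilon\varphi(\mathcal M)\quad\text{for all }\mathcal M.$$

This inequality is trivial for $b=1$. Take a union bound and average over $b=1,\dots,q$. Except with probability $3qNe^{-\ell/c}$,

$$\|\mathcal M_{\Omega_1}\|_1\le\tfrac1q\|\mathcal M\|_1+\varepsilon\varphi(\mathcal M)\le2\varepsilon\varphi(\mathcal M)\quad\text{for all }\mathcal M.\tag{8}$$

*Step 3: passing to $\Omega$.* Since $m\le N/(2q)$, we have $|\Omega_1|\ge m$ except with probability $e^{-N/(8q)}$. In that case draw $\Omega$ as a uniform $m$-subset of $\Omega_1$. Otherwise draw it uniformly from all $m$-sets. By permutation symmetry, $\Omega$ is uniform, and (8) implies (4) when $\Omega\subseteq\Omega_1$.

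Finally, $\ell/c\le N\le e^{2\ell}$ and $4q\le2^{4q}\le e^{4q\ell}$. The failure probability is therefore at most

$$3qNe^{-\ell/c}+e^{-N/(8q)}\le4q\,e^{2\ell-16q\ell}\le e^{-10\ell}.\qquad∎$$

### 5.3 Proof of Theorem 1

Take $c$ from Lemma 3 with $\varepsilon=\eta/(8\kappa)$, and set $\rho_r=c/2$ and $\rho_s=c$. By (H1), $\mathcal R-\mathcal P$ is a projector orthogonal to $\mathcal P$. Hence

$$\Pi\mathcal M=\mathcal P*\mathcal M+(\mathcal R-\mathcal P)*\mathcal M*\mathcal Q$$

is an orthogonal projection, and its two terms are orthogonal.

*Step 1: Lemma 3 applies.* Cyclic shifts of the frontal slices commute with $\Pi$, so it suffices to consider $e_{ij1}=e_i*e_j^*$. Replacing $\mathcal R-\mathcal P$ by $\mathcal R$ can only increase the norm of the second term. By (3) and (H2),

$$\|\Pi e_{ijk}\|_F^2\le\|\mathcal U_0^**e_i\|_F^2+n_3\|\mathcal U_{\mathcal A}^**e_i\|_F^2\|\mathcal V_0^**e_j\|_F^2\le\frac{\mu_2r}{n_1n_3}+\frac{\mu_1^{\mathcal A}r}{n_2}\le\frac c\ell.$$

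Also $\sum_i\|\mathcal U_0^**e_i\|_F^2=r$, so $\mu_2\ge1$, and (H2) gives $\ell\le cn$. Thus (4) holds with probability at least $1-(nn_3)^{-10}$. The rest of the proof is deterministic on this event.

*Step 2: the mass of a feasible perturbation.* Every feasible pair has the form $(\mathcal Z_\star+\mathcal H,\ \mathcal E_0-\mathcal M)$ with $\mathcal M=\mathcal A*\mathcal H$. From $\mathcal A*\mathcal Z_\star=\mathcal L_0$ and $\mathcal Z_\star=\mathcal A^\dagger*\mathcal L_0$ we get

$$(\mathcal I-\mathcal P)*\mathcal A*\mathcal Z_\star=0,\qquad\mathcal Z_\star*(\mathcal I-\mathcal Q)=0.$$

Both identities remain true with $\mathcal J$ in place of $\mathcal Z_\star$. Together with $\mathcal R*\mathcal M=\mathcal M$, they give

$$\mathcal M-\Pi\mathcal M=(\mathcal I-\mathcal P)*\mathcal A*\mathcal H*(\mathcal I-\mathcal Q)=(\mathcal I-\mathcal P)*\mathcal A*\mathcal H^\perp*(\mathcal I-\mathcal Q).$$

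By (C2), this tensor has nuclear norm at most $\kappa\|\mathcal H^\perp\|_*$. So (4) yields

$$2\lambda\|\mathcal M_\Omega\|_1\le4\varepsilon\kappa D(\mathcal H)=\tfrac\eta2D(\mathcal H).\tag{9}$$

*Step 3: comparing objective values.* For any $\mathcal E_0$ supported on $\Omega$, the triangle inequality gives

$$\|\mathcal E_0-\mathcal M\|_1\ge\|\mathcal E_0\|_1+\|\mathcal M\|_1-2\|\mathcal M_\Omega\|_1.$$

By Lemma 1, (C1) and (9), the objective therefore increases by at least

$$\langle\mathcal J,\mathcal H\rangle+D(\mathcal H)-2\lambda\|\mathcal M_\Omega\|_1\ \ge\ \tfrac\eta2D(\mathcal H).$$

This is positive whenever $\mathcal M\ne0$.

It remains to treat $\mathcal M=0$ and $\mathcal H\ne0$. The identity $(\mathcal A^\dagger)^*=(\mathcal A^\dagger)^**\mathcal A^\dagger*\mathcal A$ gives $\mathcal Z_\star^**\mathcal H=0$, so

$$(\mathcal Z_\star+\mathcal H)^**(\mathcal Z_\star+\mathcal H)=\mathcal Z_\star^**\mathcal Z_\star+\mathcal H^**\mathcal H.$$

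Thus adding $\mathcal H$ decreases no singular value of $\operatorname{bcirc}(\mathcal Z_\star)$ and strictly increases the sum of their squares. The nuclear norm strictly increases, while the $\ell_1$ term is unchanged. ∎

**Remark.** The proof works with any projector $\mathcal P$ satisfying $\mathcal P*\mathcal L_0=\mathcal L_0$, $\mathcal R*\mathcal P=\mathcal P$ and $\max_i\|\mathcal P*e_i\|_F^2\le\rho_r/\ell$, provided (C2) is read with that projector. If the dictionary itself is incoherent in this sense, as in the setting of [9], we may take $\mathcal P=\mathcal R$. Condition (C2) then holds automatically.

## 6 Proofs Concerning the Added Conditions

### 6.1 Proof of Proposition 1

Let $n_1=n_2=n=k^3$ with $k$ large, and let $m=\lfloor\rho_sN\rfloor$. Let the first frontal slice of $\mathcal L_0$ be block diagonal, with $k^2$ all-ones blocks of size $k\times k$. Let the other frontal slices vanish. Every Fourier slice equals the first frontal slice, so

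$$r=k^2,\qquad\|\mathcal L_0\|_*=n,\qquad\|\mathcal L_0\|_1=nk,\qquad\mu_1=\mu_2=n_3.$$

For $\mathcal A=t\mathcal I$, condition (H1) holds and $\mu^{\mathcal A}=n_3$. Condition (H2) reads $n_3\log(k^3n_3)\le\rho_rk$, which holds for large $k$.

The pair $(\mathcal Z_\star,\mathcal E_0)$ has objective value $n/t+\lambda m$. We compare it with two feasible pairs.

- The pair $(0,\mathcal X)$ has value at most $\lambda nk+\lambda m$. It is strictly better if $t\lambda<1/k$.
- The pair $(\mathcal X/t,0)$ has value at most $(n+\sqrt{nm})/t$, because $\|\mathcal E_0\|_*\le\sqrt n\,\|\mathcal E_0\|_F$. It is strictly better if $t\lambda>\sqrt{n/m}$.

Since $\sqrt{n/m}=O(k^{-3/2})$, these two ranges cover every $t>0$ once $k$ is large. ∎

For $t=1$, this example satisfies (C2) with $\kappa=1$. For $t=2/(k\lambda)$, we have $\mathcal J=\mathcal L_0/k$ and $\|(\mathcal A^\dagger)^**\mathcal J\|_\infty=\lambda/2$, so it satisfies (C1) with $\eta=1/2$. Hence neither added condition suffices alone.

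### 6.2 Proof of Proposition 2

(a) The column space of $\mathcal J$ lies in that of $\mathcal A^\dagger$, so the projector $\mathcal A^\dagger*\mathcal A$ fixes $\mathcal J$. Therefore

$$|\langle\mathcal J,\mathcal H\rangle|=|\langle(\mathcal A^\dagger)^**\mathcal J,\ \mathcal A*\mathcal H\rangle|\le(1-\eta)\lambda\|\mathcal A*\mathcal H\|_1\le(1-\eta)D(\mathcal H).$$

(b) At a matrix with compact SVD $U\Sigma V^T$, the subdifferential of the nuclear norm is [19]

$$\{UV^T+W:\ U^TW=0,\ WV=0,\ \|W\|\le1\}.$$

Applying this to $\operatorname{bcirc}(\mathcal Z_\star)$ shows that the right derivative of $t\mapsto\|\mathcal Z_\star+t\mathcal H\|_*$ at zero is $\langle\mathcal J,\mathcal H\rangle+\|\mathcal H^\perp\|_*$. Optimality and the triangle inequality give, for $t>0$,

$$0\le\|\mathcal Z_\star+t\mathcal H\|_*-\|\mathcal Z_\star\|_*+t\lambda\|\mathcal A*\mathcal H\|_1.$$

Dividing by $t$ and letting $t\downarrow0$ yields $-\langle\mathcal J,\mathcal H\rangle\le D(\mathcal H)$. The same argument applies to $-\mathcal H$. ∎

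## 7 Conclusion

The exact recovery theorem for TLRR is false as printed. Its conclusion holds once the dictionary's scale is controlled and a necessary optimality condition is met with a margin. The corrected theorem follows from the single sampling inequality (4), which has an elementary proof. The same argument covers robust PCA, removes a logarithm from the rank condition of [2], and allows the corruptions to be chosen after their support is known.
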